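# A short proof that elliptical distributions of infinite rank are scale mixtures of Gaussian distributions

Claude

*Autonomous unpublished manuscript*

**Abstract**

An elliptical random element of a real separable Hilbert space, whose scatter operator has infinite rank, is known to be distributed as a shifted scale mixture of a Gaussian element. We give a short proof, with no moment assumptions. It rests on one exact identity: the standardized coordinates of the element, multiplied by an independent normal variable, have the same law as an i.i.d. normal sequence multiplied by an independent copy of the first coordinate. Evaluating two functionals on this identity produces the mixing variable and the Gaussian element. Apart from the spectral theorem, the tools are the Cramér–Wold theorem and the strong law of large numbers for i.i.d. variables.

*Key words:* Elliptical distributions, Scale mixtures, Schoenberg's theorem, Principal components

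*AMS Subject Classification:* MSC 60B11; MSC 60E05; MSC 62H25

## 1. Introduction

In a fixed finite dimension, scale mixtures of Gaussian laws form only a part of the elliptical family. The difference disappears when the dimension is unbounded. Schoenberg (1938) proved this for radial positive definite functions. Freedman (1962), Kelker (1970) and Kingman (1972) gave probabilistic versions, and elliptical measures on Banach spaces were studied by Crawford (1977) and Misiewicz (1984).

For functional data, Bali and Boente (2009) defined elliptical distributions on separable Hilbert spaces. Boente, Salibián Barrera and Tyler (2014, Proposition 2.1) showed that these are Gaussian scale mixtures whenever the scatter operator has infinite rank. Their proof invokes Kingman's theorem, and their Remark 2.1 outlines a second argument based on weak convergence.

Several short proofs of the underlying theorem of Schoenberg are available. Ressel (1976) relies on a characterization of Laplace transforms. Khoshnevisan (2005) combines an auxiliary Gaussian sequence with de Finetti's theorem and the law of large numbers, and he traces this approach to Bretagnolle *et al.* (1966), Kelker (1970) and Kingman (1972). Steerneman and van Perlo-ten Kleij (2005) give another probabilistic proof. In a Hilbert space, each of these must be supplemented by a proof that the required Gaussian element exists.

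We keep the auxiliary Gaussian sequence and the law of large numbers from this earlier work. The change is that we use them in an exact identity between two infinite sequences. As a result, we never have to show that the normalized radii of the elliptical coordinates converge, in any sense. De Finetti's theorem, Laplace transforms and tightness are not needed, and the same identity supplies the Gaussian element.

Section 2 contains the whole proof and compares it with the closest earlier ones. Section 3 notes that the stochastic optimality of principal components can be obtained without the characterization. Section 4 applies the argument to spherical and stable sequences.

## 2. Elliptical distributions of infinite rank over Hilbert spaces

Throughout, $\mathcal H$ is a real separable Hilbert space, $\|\cdot\|_n$ is the Euclidean norm of $\mathbb R^n$, and $\sim$ denotes equality in law. We use the Cramér–Wold theorem in its usual two forms. The law of a random sequence is determined by the laws of the finite linear combinations of its terms. The law of a random element $X$ of $\mathcal H$ is determined by the laws of $\langle a,X\rangle$, $a\in\mathcal H$.

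The following is Definition 2.2 of Boente *et al.* (2014), written in terms of random variables.

**Definition 2.1.** *Let $\mu\in\mathcal H$, let $\mathbf\Gamma$ be a compact, self-adjoint, positive semi-definite operator on $\mathcal H$, and let $\xi$ be a symmetric real random variable with characteristic function $t\mapsto\varphi(t^2)$. We write $X\sim\mathcal E(\mu,\mathbf\Gamma,\varphi)$ if*

$$
\langle a,X-\mu\rangle\sim\sigma(a)\,\xi\quad\text{for all }a\in\mathcal H,\qquad\text{where }\sigma(a)=\langle a,\mathbf\Gamma a\rangle^{1/2}. \tag{1}
$$

If $V$ is a centered Gaussian element with covariance operator $\mathbf\Gamma$ and $S\ge0$ is independent of $V$, then $\mu+SV$ satisfies (1), with $\xi$ distributed as $S$ times an independent standard normal variable. Proposition 2.1 below is the converse.

The spectral theorem gives $\mathbf\Gamma a=\sum_k\lambda_k\langle\phi_k,a\rangle\phi_k$, with the $\phi_k$ orthonormal and $\lambda_1\ge\lambda_2\ge\dots>0$. Put $Y_k=\lambda_k^{-1/2}\langle\phi_k,X-\mu\rangle$. Taking $a=\sum_{k\le n}t_k\lambda_k^{-1/2}\phi_k$ in (1), we get

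$$
\sum_{k\le n}t_kY_k\sim\|\mathbf t\|_n\,\xi\qquad\text{for all }\mathbf t\in\mathbb R^n. \tag{2}
$$

When $\mathbf\Gamma$ has infinite rank, $Y=(Y_k)_{k\ge1}$ is an infinite sequence and (2) holds for every $n$.

**Lemma 2.1.** *Let $Y$ satisfy (2) for every $n$, let $Z=(Z_k)_{k\ge1}$ be an i.i.d. standard normal sequence, and let $\eta$ be standard normal. If $Y,\xi,Z,\eta$ are independent, then, as random sequences,*

$$
\eta\,Y\sim\xi\,Z. \tag{3}
$$

PROOF. Both $\eta\sum_{k\le n}t_kY_k$ and $\xi\sum_{k\le n}t_kZ_k$ have the law of $\|\mathbf t\|_n\,\xi\eta$. Apply the Cramér–Wold theorem. □

**Proposition 2.1.** *Suppose that $X\sim\mathcal E(\mu,\mathbf\Gamma,\varphi)$ and that $\mathbf\Gamma$ has infinite rank. Then $X\sim\mu+SV$ for some centered Gaussian element $V$ of $\mathcal H$ and some real random variable $S\ge0$ independent of $V$. Unless $X=\mu$ almost surely, $V$ can be taken to have covariance operator $\mathbf\Gamma$.*

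PROOF. If $\xi=0$ a.s., then $X=\mu$ a.s. by (1), and we take $S=0$ and $V=0$. So assume $\mathbb P(\xi\ne0)>0$, and take $X,\xi,Z,\eta$ independent, with $Z$ and $\eta$ as in Lemma 2.1. We apply to (3) the two measurable $[0,\infty]$-valued functionals

$$
N(y)=\limsup_{n\to\infty}\Big(\frac1n\sum_{k\le n}y_k^2\Big)^{1/2},\qquad Q(y)=\sum_{k\ge1}\lambda_ky_k^2 .
$$

*The mixing variable.* Put $S=N(Y)$. The strong law of large numbers gives $N(Z)=1$ a.s., and $\eta\neq0$ a.s. Applying $N$ to (3) therefore gives $|\eta|\,S\sim|\xi|$. In particular $S<\infty$ a.s. Since $S\eta$ and $\xi$ are both symmetric,

$$
S\eta\sim\xi. \tag{4}
$$

*The Gaussian element.* By Bessel's inequality, $Q(\eta Y)\le\eta^2\|X-\mu\|^2<\infty$. Hence $Q(\xi Z)<\infty$ a.s., by (3). Since $\xi$ is independent of $Z$ and $\mathbb P(\xi\ne0)>0$, we get $Q(Z)<\infty$ a.s. Thus the orthogonal series

$$
V=\sum_{k\ge1}\lambda_k^{1/2}Z_k\,\phi_k
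$$

converges in $\mathcal H$ a.s. Each $\langle a,V\rangle$ is centered normal with variance $\sum_k\lambda_k\langle a,\phi_k\rangle^2=\sigma(a)^2$, so $V$ is Gaussian with covariance operator $\mathbf\Gamma$.

Finally, $S$ is a function of $X$, so it is independent of $V$ and of $\eta$. By (4) and (1), for every $a\in\mathcal H$,

$$
\langle a,SV\rangle\sim\sigma(a)\,S\eta\sim\sigma(a)\,\xi\sim\langle a,X-\mu\rangle .
$$

Hence $SV\sim X-\mu$. □

**Remark 2.1.** The two closest earlier arguments work with $S_n=(n^{-1}\sum_{k\le n}Y_k^2)^{1/2}$. Khoshnevisan (2005) starts from

$$
\mathbb E\,\varphi\Big(\frac un\sum_{k\le n}Z_k^2\Big)=\mathbb E\exp(-uS_n^2/2),\qquad u\ge0,
$$

while Remark 2.1 of Boente *et al.* (2014) starts from the polar decomposition

$$
Y_1\sim S_nZ_1\Big(\frac1n\sum_{k\le n}Z_k^2\Big)^{-1/2}.
$$

Both identities depend on $n$. One must therefore produce a limit of $S_n$, show that it is finite, and pass to the limit in the identity. The limit comes from de Finetti's theorem in the first argument, where the continuity theorem for Laplace transforms could also be used. In the second, it can be obtained by tightness and extraction of a subsequence.

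Identity (3) involves no $n$, and any measurable functional may be applied to it. We can therefore use an upper limit, which always exists, and read off both its finiteness and (4) from a single equality in law.

**Remark 2.2.** The convergence of the series defining $V$ is taken for granted in Boente *et al.* (2014), and it does not follow from the compactness of $\mathbf\Gamma$. The proof above establishes it whenever $X$ is not a.s. constant. In that case

$$
0<\mathbb E\,e^{-Q(Z)/2}=\prod_k(1+\lambda_k)^{-1/2},
$$

so $\mathbf\Gamma$ has finite trace, even if $X$ has no moments. The constant case is a true exception, since $X\equiv\mu$ satisfies (1) with $\xi=0$ for every $\mathbf\Gamma$.

**Remark 2.3.** The proof shows where infinite rank is needed. Identity (3) also holds in $\mathbb R^d$. There, however, no measurable $N$ satisfies both $N(cy)=|c|N(y)$ and $N(Z)=1$ a.s., because the laws of $Z$ and $2Z$ have the same null sets. The conclusion itself also fails in $\mathbb R^d$: the uniform law on the unit sphere is elliptical, whereas a nonzero Gaussian scale mixture is unbounded.

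## 3. Stochastic optimality of principal components

Boente *et al.* (2014) use the characterization to show that principal components give stochastically smallest residuals. Their eigenvalue comparison can instead be applied directly to the sequence $Y$. This proves their Propositions 3.1 and 3.2 together, for finite or infinite rank and without an eigenvalue gap. Nothing in this section is needed for Proposition 2.1.

Let $\pi(\cdot,\mathcal L)$ be the orthogonal projection onto $\mathcal L$, let $\mathcal L_q$ be the span of $\phi_1,\dots,\phi_q$, and let $\le_s$ denote stochastic order. For a compact, self-adjoint, positive semi-definite operator $\mathbf\Upsilon$, let $\lambda_j(\mathbf\Upsilon)$ be its $j$-th largest eigenvalue, counted with multiplicity and set to zero beyond the rank. We use the Courant–Fischer principle: for $c>0$, we have $\lambda_j(\mathbf\Upsilon)\ge c$ if and only if $\langle x,\mathbf\Upsilon x\rangle\ge c\|x\|^2$ on some $j$-dimensional subspace.

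**Proposition 3.1.** *Let $X\sim\mathcal E(0,\mathbf\Gamma,\varphi)$, where $\mathbf\Gamma$ has rank $r\le\infty$, and let $q\le r$ be a positive integer. For every subspace $\mathcal L$ of dimension at most $q$,*

$$
\|\pi(X,\mathcal L)\|\le_s\|\pi(X,\mathcal L_q)\|\qquad\text{and}\qquad\|X-\pi(X,\mathcal L_q)\|\le_s\|X-\pi(X,\mathcal L)\| .
$$

PROOF. For any orthogonal projection $A$ we have $AX\sim\mathcal E(0,A\mathbf\Gamma A,\varphi)$, and $A\mathbf\Gamma A$ has rank $m\le r$. By (1), the component of $AX$ in the kernel of $A\mathbf\Gamma A$ vanishes a.s. The standardized coordinates of $AX$ satisfy (2), so they have the law of $(Y_j)_{j\le m}$. Parseval's identity then gives

$$
\|AX\|^2\sim\sum_{j\le r}\lambda_j(A\mathbf\Gamma A)\,Y_j^2 . \tag{5}
$$

Let $P$ be the projection onto $\mathcal L$, and let $R=I-P$.

If $\lambda_j(P\mathbf\Gamma P)>0$, the first $j$ eigenfunctions of $P\mathbf\Gamma P$ lie in $\mathcal L$, where the quadratic forms of $P\mathbf\Gamma P$ and $\mathbf\Gamma$ agree. Hence $j\le q$ and $\lambda_j(P\mathbf\Gamma P)\le\lambda_j$.

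If $j+q\le r$, the space $\mathcal L_{j+q}\cap\mathcal L^\perp$ has dimension at least $j$, and on it $\langle x,R\mathbf\Gamma Rx\rangle=\langle x,\mathbf\Gamma x\rangle\ge\lambda_{j+q}\|x\|^2$. Hence $\lambda_j(R\mathbf\Gamma R)\ge\lambda_{j+q}$.

For $\mathcal L=\mathcal L_q$, the positive eigenvalues of $P\mathbf\Gamma P$ are exactly $\lambda_1,\dots,\lambda_q$, and those of $R\mathbf\Gamma R$ are exactly $\lambda_{q+1},\lambda_{q+2},\dots$. Comparing the sums in (5) term by term proves both claims. □

## 4. Applications and general comments

The proof of (4) uses only (2) and the symmetry of $\xi$. These hold for every infinite sequence $Y$ whose initial segments are spherically distributed, with $\xi\sim Y_1$. For such a sequence,

$$
\sum_{k\le n}t_kY_k\sim\|\mathbf t\|_n\,S\eta\sim S\sum_{k\le n}t_kZ_k ,
$$

so $Y\sim SZ$ with $S$ independent of $Z$. Thus the theorem of Freedman and Kingman, which the original proof of Proposition 2.1 takes as its input, follows from the argument given here.

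The same steps apply when the Euclidean norm in (2) is replaced by $(\sum_k|t_k|^\alpha)^{1/\alpha}$, with $0<\alpha<2$. Take $\eta$ and the $Z_k$ to be i.i.d. standard symmetric $\alpha$-stable, fix $0<p<\alpha$, and use

$$
N(y)=\limsup_{n\to\infty}\Big(\frac{1}{n\,\mathbb E|\eta|^p}\sum_{k\le n}|y_k|^p\Big)^{1/p}.
$$

Then (3) holds for the same reason as before, and $N(Z)=1$ a.s. Hence (4) holds and $Y\sim N(Y)Z$. This is the probabilistic form of the representation theorem of Bretagnolle *et al.* (1966) for $\ell_\alpha$.

None of these representation theorems is new. Products of random vectors with independent scalars are also a standard tool in the theory of pseudo-isotropic distributions (see Misiewicz, 1996), and we claim no priority for the finite-dimensional form of (3). The contribution of this note is to apply $N$ and $Q$ to that identity on the whole sequence space, an argument we have not seen elsewhere.
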